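\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\iu}{\mathrm i}
\newcommand{\ff}{\mathbf f}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A comparison identity for the identifiability\\ of noisy Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the events of a Hawkes process are mixed with those of an independent Poisson process, the spectral density of the mixture need not determine its parameters.
Bonnet, Cheysson, Martinez Herrera and Sangnier showed that it does on the union of four families of bivariate exponential models, by solving systems of rational equations family by family.
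We give a short proof of this theorem.
Two parameters with the same spectral density satisfy one matrix identity, which ties the difference of their noise levels to the values of their kernels at the origin.
Since kernels are nonnegative, a suitably placed null interaction forces this difference to vanish.
The argument treats the four families and their union at once, never computes an entry of the spectral matrix, and uses neither the dimension nor the exponential shape of the kernels.
We also recover the univariate identifiability results for the spectral density, and determine which of the sixteen bivariate interaction supports give an identifiable model.
\end{abstract}

\section{Introduction}

The point processes of \citet{Hawkes1971a} describe events that make further events more likely, such as earthquakes, trades or neuronal spikes.
Recordings of these events often contain false detections.
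\citet{Bonnet2024} model them by an independent Poisson process, and estimate the resulting \emph{noisy Hawkes process} by fitting its spectral density.
This makes sense only on models that are identifiable, meaning that distinct parameters have distinct spectral densities.

Their main theorem \citep[Proposition~4.3]{Bonnet2024}, restated here as Proposition~\ref{prop:main}, exhibits four identifiable families of bivariate exponential models and asserts that their union is identifiable too.
Its proof fills Appendices~F, G and~H of that paper.
The entries of the spectral matrix are written as rational functions and evaluated at the frequencies $0$, $1$ and $\infty$, after which the parameters are eliminated one by one.
Three such eliminations are carried out, and a further argument on degrees, which is only sketched, separates families whose cross-interactions point in opposite directions.

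We replace all of this by one identity (Section~\ref{sec:comparison}) and an inspection of signs (Section~\ref{sec:fork}).
These two sections and the few lines following Proposition~\ref{prop:main} make up the entire proof.
The remaining results are complements: Section~\ref{sec:uni} deals with univariate models, and Section~\ref{sec:supports} with the non-identifiable bivariate ones.
We first fix the notation (Section~\ref{sec:setting}) and explain where the ingredients come from (Section~\ref{sec:related}).

\subsection{Mathematical setting}\label{sec:setting}

Let $d \ge 1$. We denote by $\Theta$ the set of parameters $\theta = (\mu, h, \lambda_0)$ such that $\mu \in \RR_{>0}^d$, $\lambda_0 > 0$, and the kernel $h : \RR \to \RR_{\ge 0}^{d \times d}$ is bounded, integrable, right-continuous and null on $(-\infty, 0)$, the matrix $S = \int h$ having spectral radius $\rho(S) < 1$.
The stationary Hawkes process $H$ attached to $\theta$ has intensities
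\[
  \lambda_i^H(t) = \mu_i + \sum_{j=1}^d \int_{(-\infty, t)} h_{ij}(t-s) \, H_j(\dd s)\,, \qquad 1 \le i \le d\,,
\]
and its vector of mean intensities $m = (I - S)^{-1}\mu = \sum_{n \ge 0} S^n \mu$ has positive entries.
The noisy process is $N = H + P$, where $P_1, \dots, P_d$ are Poisson processes of rate $\lambda_0$, independent of each other and of $H$.

We write $\tilde g(\nu) = \int g(t) \mathrm e^{-2\pi\iu\nu t} \, \dd t$ for the Fourier transform, $\star$ for the convolution of matrix-valued functions, $M^*$ for the conjugate transpose and $M^{-*}$ for its inverse.
Inequalities between matrices are entrywise.
A prime always marks an object attached to a second parameter $\theta'$, never a derivative.

\subsection{Related works}\label{sec:related}

Wiener--Hopf equations for Hawkes processes go back to \citet{Hawkes1971b}.
\citet[Corollary~1]{Bacry2016} use them to show that a noiseless Hawkes process is determined by its first two moments, which is the case $\tau = 0$ of Proposition~\ref{prop:comparison} below.
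Our proof of that proposition is the classical uniqueness argument for spectral factorisations, in which one cross-multiplies two factorisations and separates positive from negative times, carried out while keeping track of an additive constant.

For time series, identifiability under measurement errors is studied by \citet{Anderson1984}.
It is also well known that such errors can create spurious Granger causality \citep{Newbold1978, Nalatore2007, Anderson2019}.
The same phenomenon drives our proof: underestimating the noise creates interactions that the model forbids.
Spurious excitation caused by a latent common signal is analysed for Hawkes processes by \citet{Jung2026}, and \citet{Tang2026} develop multivariate Whittle estimation under an identifiability assumption.

The model, the statements that we reprove and the plan of identifying $\lambda_0$ first are due to \citet{Bonnet2024}, and we know of no other proof of their theorem.
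Our contribution is to read the comparison at lag zero, where the nonnegativity of the kernels settles the question.

\section{Spectral analysis}

\subsection{The spectral density}

For $\theta \in \Theta$, let $D = \diag(m)$ and $W = I - \tilde h$.
The function $\psi = \sum_{n \ge 1} h^{\star n}$ is nonnegative, null on $(-\infty, 0)$, and has the finite integral $\sum_{n \ge 1} S^n$.
Since $\psi = h + h \star \psi$, we have $W^{-1} = I + \tilde\psi$.

The Bartlett spectral density of $H$ is $W^{-1} D W^{-*}$ \citep{Hawkes1971b} and that of $P$ is $\lambda_0 I$.
Covariances of independent processes add up, so the spectral density of $N$ is
\begin{equation}\label{eq:spectrum}
  \ff_\theta = W^{-1} D W^{-*} + \lambda_0 I\,.
\end{equation}
All the results below concern the injectivity of the map $\theta \mapsto \ff_\theta$ defined by this formula.
The main proof relies on three textbook facts: the Riemann--Lebesgue lemma, the injectivity of the Fourier transform on $L^1$, and the continuity of the convolution of a bounded function with an integrable one.

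\subsection{Comparison of two noisy Hawkes processes}\label{sec:comparison}

\begin{proposition}[Comparison identity]\label{prop:comparison}
Let $\theta, \theta' \in \Theta$ satisfy $\ff_\theta = \ff_{\theta'}$, and set
\[
  \tau = \lambda_0 - \lambda_0'\,, \qquad K(t) = h'(t) D' - h(t) D\,.
\]
Then $K$ is continuous on $[0, \infty)$ and
\begin{equation}\label{eq:key}
  K(0) = \tau \int_0^\infty h'(u) \, h(u)^T \, \dd u\,.
\end{equation}
Moreover, if $\tau = 0$ then $\theta = \theta'$.
\end{proposition}

\begin{proof}
By Equation~\eqref{eq:spectrum}, $(W')^{-1} D' (W')^{-*} - W^{-1} D W^{-*} = \tau I$.
Letting $\nu \to \infty$ gives $D' - D = \tau I$.
Multiplying instead by $W'$ on the left and by $W^*$ on the right gives
\[
  D' \bigl( W (W')^{-1} \bigr)^* - W' W^{-1} D = \tau \, W' W^*\,.
\]
With $g = h' - h$, we have $W (W')^{-1} = I + \tilde g (I + \tilde\psi')$ and $W' W^{-1} = I - \tilde g (I + \tilde\psi)$.
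The constant terms cancel, which leaves
\[
  D' (\tilde g + \tilde g \tilde\psi')^* + (\tilde g + \tilde g \tilde\psi) D
  = \tau \tilde h' \tilde h^* - \tau \tilde h' - \tau \tilde h^*\,.
\]
Every term is the Fourier transform of an integrable function.
For a real matrix-valued $\varphi$, the function $\tilde\varphi^*$ is the transform of $t \mapsto \varphi(-t)^T$, so the first and the last terms come from functions that are null on $(0, \infty)$.
Since $g D + \tau h' = K$, we obtain, for almost every $t > 0$,
\begin{equation}\label{eq:time}
  K(t) + (g \star \psi)(t) \, D = \tau \int_0^\infty h'(t+u) \, h(u)^T \, \dd u\,.
\end{equation}
Here $K$ is right-continuous and the other two terms are continuous convolutions.
Hence Equation~\eqref{eq:time} holds for all $t \ge 0$, and $K$ is continuous on $[0, \infty)$.
As $g$ and $\psi$ are null on $(-\infty, 0)$, we have $(g \star \psi)(0) = 0$, and Equation~\eqref{eq:key} follows.

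If $\tau = 0$, then $D' = D$ and Equation~\eqref{eq:time} reads $g + g \star \psi = 0$, that is $\tilde g W^{-1} = 0$.
Thus $h = h'$, and $\mu = (I - S) m = \mu'$.
\end{proof}

\subsection{A criterion for identifiability}\label{sec:fork}

\begin{definition}[Open fork]\label{def:fork}
An \emph{open fork} of $h$ is a triple $(i, j, k)$ of indices, not necessarily distinct, such that
\[
  h_{ik}(0) > 0\,, \qquad h_{jk}(0) > 0\,, \qquad h_{ij}(0) = 0\,.
\]
It is \emph{one-way} if, in addition, $h_{kj}(0) = 0$.
\end{definition}

In words, in a one-way open fork $H_k$ immediately excites both $H_i$ and $H_j$, while $H_j$ immediately excites neither $H_i$ nor $H_k$.

\begin{proposition}\label{prop:fork}
The map $\theta \mapsto \ff_\theta$ is injective on the set of all $\theta \in \Theta$ whose kernel has at least one one-way open fork.
\end{proposition}

\begin{proof}
Let $\theta$ and $\theta'$ belong to this set, with $\ff_\theta = \ff_{\theta'}$.
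Exchanging them changes the signs of $\tau$ and $K$ and transposes the integral in Equation~\eqref{eq:key}.
Therefore $K(0)$ is symmetric, and we may assume that $\tau \ge 0$.
Equation~\eqref{eq:key} and the definition of $K$ then give
\[
  0 \le K(0) \le h'(0) D'\,.
\]
Let $(i, j, k)$ be a one-way open fork of $h'$.
These bounds force $K_{ij}(0) = K_{kj}(0) = 0$.
By symmetry $K_{jk}(0) = 0$, that is $h_{jk}(0) m_k = h'_{jk}(0) m'_k > 0$.
Keeping a single term in the $(i,j)$ entry of Equation~\eqref{eq:key} now yields
\[
  0 = K_{ij}(0) \ge \tau \int_0^\infty h'_{ik}(u) \, h_{jk}(u) \, \dd u\,.
\]
The integrand is nonnegative, right-continuous and positive at $0$, so the integral is positive.
Hence $\tau = 0$, and $\theta = \theta'$ by Proposition~\ref{prop:comparison}.
\end{proof}

\begin{remark}\label{rem:support}
The one-way condition served only to show that $h_{jk}(0) > 0$.
When $h(0)$ and $h'(0)$ are known to have the same support, any open fork is therefore enough.
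\end{remark}

\section{The univariate noisy Hawkes process}\label{sec:uni}

There is no open fork when $d = 1$, and identifiability then depends on the shape of the kernel.
The two statements of this section are Propositions~3.3 and~3.5 of \citet{Bonnet2024}.
The main theorem does not rely on them.

\subsection{Exponential model}

\begin{proposition}\label{prop:uni}
Let $h(t) = \alpha\beta \mathrm e^{-\beta t} \mathbf 1_{t \ge 0}$, with $0 < \alpha < 1$ and $\beta > 0$.
Each parameter $(\mu, \alpha, \beta, \lambda_0)$ shares its spectral density with infinitely many others.
Fixing any one of the four coordinates makes the model identifiable.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:uni}.
\end{proof}

\subsection{Rectangle model}

The next result was originally obtained by expanding the spectral density to the fourth order at the origin.
The comparison identity gives it without computation.

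\begin{proposition}\label{prop:rectangle}
Let $h = \alpha\phi^{-1} \mathbf 1_{[0, \phi)}$, with $0 < \alpha < 1$ and $\phi > 0$.
The spectral density determines $(\mu, \alpha, \phi, \lambda_0)$.
\end{proposition}

\begin{proof}
If $\ff_\theta = \ff_{\theta'}$, then $K = m'h' - mh$ is a compactly supported step function that is continuous on $[0, \infty)$, so it is null.
Since $\int h' h > 0$, Equation~\eqref{eq:key} gives $\tau = 0$, whence $\theta = \theta'$.
Finally, $\alpha = \int h$ and $\phi = \alpha / h(0)$.
\end{proof}

\section{The bivariate noisy Hawkes process}

We now take $d = 2$ and
\[
  h_{ij}(t) = \alpha_{ij} \beta_i \mathrm e^{-\beta_i t} \mathbf 1_{t \ge 0}\,.
\]
Given a set $\Lambda$ of nonnegative $2 \times 2$ matrices with spectral radius less than $1$, let $\mathcal Q_\Lambda$ be the family of spectral densities indexed by
\[
  (\mu, \alpha, \beta, \lambda_0) \in \RR_{>0}^2 \times \Lambda \times \RR_{>0}^2 \times \RR_{>0}\,.
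\]
Following \citet{Bonnet2024}, we impose $\beta_i = 1$ whenever row $i$ of $\alpha$ is null, since $\beta_i$ then plays no role.
The kernel thus determines $(\alpha, \beta)$: indeed $\alpha = \int h$, and $\beta_i = h_{ij}(0) / \alpha_{ij}$ whenever $\alpha_{ij} > 0$.
We may therefore regard these parameters as elements of $\Theta$.

\subsection{The main theorem}

\begin{proposition}[{\citealp[Proposition~4.3]{Bonnet2024}}]\label{prop:main}
Let
\begin{align*}
  \Lambda_1 &= \left\{ \begin{pmatrix} \alpha_{11} & 0 \\ \alpha_{21} & 0 \end{pmatrix} :
    0 \le \alpha_{11} < 1,\ \alpha_{21} > 0 \right\}, \\
  \Lambda_2 &= \left\{ \begin{pmatrix} 0 & \alpha_{12} \\ 0 & \alpha_{22} \end{pmatrix} :
    \alpha_{12} > 0,\ 0 \le \alpha_{22} < 1 \right\}, \\
  \Lambda_3 &= \left\{ \begin{pmatrix} \alpha_{11} & 0 \\ \alpha_{21} & \alpha_{22} \end{pmatrix} :
    0 < \alpha_{11} < 1,\ \alpha_{21} > 0,\ 0 \le \alpha_{22} < 1 \right\}, \\
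  \Lambda_4 &= \left\{ \begin{pmatrix} \alpha_{11} & \alpha_{12} \\ 0 & \alpha_{22} \end{pmatrix} :
    0 \le \alpha_{11} < 1,\ \alpha_{12} > 0,\ 0 < \alpha_{22} < 1 \right\}.
\end{align*}
Then $\mathcal Q_{\Lambda_1 \cup \Lambda_2 \cup \Lambda_3 \cup \Lambda_4}$ is identifiable, and so is each of $\mathcal Q_{\Lambda_1}, \dots, \mathcal Q_{\Lambda_4}$.
\end{proposition}

\begin{proof}
The matrices $h(0)$ and $\alpha$ have the same support.
For $\alpha$ in $\Lambda_1$, $\Lambda_2$, $\Lambda_3$ and $\Lambda_4$, a one-way open fork is given respectively by
\[
  (i, j, k) = (2, 2, 1)\,, \quad (1, 1, 2)\,, \quad (1, 2, 1) \quad \text{and} \quad (2, 1, 2)\,.
\]
Proposition~\ref{prop:fork} thus applies to the whole union.
\end{proof}

An open fork necessarily has $j \ne k$, and the four triples above are all those with $j \neq k$.
The four families are therefore exactly the four ways in which a one-way open fork can occur in dimension two.

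\begin{remark}
The noise level has to be common to both subprocesses.
If the second column of $\alpha$ is null and $P_2$ has its own rate, then the spectral density depends on this rate and on $\mu_2$ only through their sum.
As $\Lambda_3$ contains such matrices, the extension to unequal rates mentioned without proof in \citet[Remark~4.3]{Bonnet2024} does not hold as stated.
\end{remark}

\subsection{Models with a prescribed support}\label{sec:supports}

When the support of $\alpha$ is fixed, the presence of an open fork is also necessary.

\begin{proposition}\label{prop:supports}
Let $E \subset \{1, 2\}^2$, and let $\Lambda_E$ be the set of nonnegative matrices with spectral radius less than $1$ and support exactly $E$.
The model $\mathcal Q_{\Lambda_E}$ fails to be identifiable if and only if one of the following holds:
\begin{enumerate}
  \item $E$ is contained in the diagonal;
  \item $E$ is a row, that is $E = \{(i,1), (i,2)\}$ for some $i$;
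  \item $E = \{1, 2\}^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:supports}.
\end{proof}

Situations~1 and~2 recover Proposition~4.2 of \citet{Bonnet2024}.
That paper leaves open the four supports containing both cross-interactions: three of them are identifiable, and the full one is not.

\section{Discussion}

The identifiability theorem of \citet{Bonnet2024} follows from Equation~\eqref{eq:key} and the nonnegativity of the kernels.
For this reason it extends, through Proposition~\ref{prop:fork}, to any dimension and to kernels of unknown shape, for instance exponential kernels with one decay rate per pair or bounded power laws.
A single one-way open fork, whose location need not be known, identifies the whole network.

The criterion says nothing about kernels that are all null at the origin.
Also, Proposition~\ref{prop:supports} is a statement about whole models: for the full support, our counterexamples have a rank-one matrix $\alpha$ and $\beta_1 = \beta_2$, and we make no claim about the other parameters.
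Finally, we have not revisited the asymptotic theory of the spectral estimator, nor identifiability from the full distribution of the process.

\appendix

\section{Proof of Proposition~\ref{prop:uni}}\label{app:uni}

Set $a = \beta(1 - \alpha)$, $\kappa = m(\beta^2 - a^2) > 0$ and $\ell = m + \lambda_0$.
Equation~\eqref{eq:spectrum} becomes
\[
  \ff_\theta(\nu) = \ell + \frac{\kappa}{a^2 + 4\pi^2\nu^2}\,.
\]
This function determines $\ell$ through its limit at infinity, and then $\kappa$ and $a$ through the coefficients of the polynomial $1/(\ff_\theta - \ell)$.
The parameters with a given spectral density are therefore the points of the curve
\begin{equation}\label{eq:curve}
  \lambda_0 = \ell - m\,, \quad
  \beta = \sqrt{a^2 + \kappa/m}\,, \quad
  \alpha = 1 - a/\beta\,, \quad
  \mu = m a/\beta\,, \qquad 0 < m < \ell\,,
\end{equation}
which is, up to notation, the one found by \citet[Appendix~B]{Bonnet2024}.
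As $m$ increases, $\lambda_0$, $\beta$ and $\alpha$ strictly decrease while $\mu$ strictly increases.
Any one of them thus determines the point on the curve. \qed

\section{Proof of Proposition~\ref{prop:supports}}\label{app:supports}

If the support has an open fork, then the model is identifiable by Remark~\ref{rem:support}.
Suppose that it has none and is not contained in the diagonal, say $\alpha_{21} > 0$.
The triple $(2,2,1)$ forces $\alpha_{22} > 0$, and the triples $(1,2,1)$ and $(1,1,2)$ show that $\alpha_{11} > 0$ if and only if $\alpha_{12} > 0$.
So $E$ is a row or is full.
It remains to prove non-identifiability in the three situations.

\subsubsection*{Situation 1}

The matrix $\ff_\theta$ is diagonal, and its diagonal entries are univariate spectral densities.
Let $0 < \tau < \lambda_0$.
Replace $\lambda_0$ by $\lambda_0 - \tau$ and each $m_i$ by $m_i + \tau$, moving along the curve~\eqref{eq:curve} if $\alpha_{ii} > 0$ and adding $\tau$ to $\mu_i$ if $\alpha_{ii} = 0$.
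This changes neither the support nor the spectral density.

\subsubsection*{Situations 2 and 3}

Consider a parameter whose kernel is $h(t) = u w^T \mathrm e^{-bt} \mathbf 1_{t \ge 0}$, with $u \in \RR_{\ge 0}^2 \setminus \{0\}$, $w \in \RR_{>0}^2$ and $a = b - w^T u > 0$.
Every parameter of Situation~2 has this form, as do some of Situation~3.
With $s = 2\pi\iu\nu$, we have $W^{-1} = I + u w^T/(a + s)$, so that Equation~\eqref{eq:spectrum} gives
\[
  \ff_\theta = \lambda_0 I + D + \frac{u q^T}{a + s} + \frac{q u^T}{a - s}\,,
  \qquad \text{where } q = q(D, w) = D w + \frac{w^T D w}{2a} \, u\,.
\]
Keep $u$ and $a$ fixed.
The Jacobian matrix of $q$ with respect to $w$ is $(I + u w^T/a) D = W(0)^{-1} D$, which is invertible.
By the implicit function theorem, for small $\tau$ there is a vector $w_\tau$, tending to $w$ as $\tau \to 0$, such that $q(D + \tau I, w_\tau) = q(D, w)$.
Take the noise level $\lambda_0 - \tau$, the decay rate $b_\tau = a + w_\tau^T u$ on each non-null row, and
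\[
  \alpha_\tau = \frac{u w_\tau^T}{b_\tau}\,, \qquad
  \mu_\tau = (I - \alpha_\tau) \begin{pmatrix} m_1 + \tau \\ m_2 + \tau \end{pmatrix}.
\]
For small $\tau \ne 0$, this parameter is admissible with support $E$, by continuity.
It differs from $\theta$ and has the same $u$, $a$, $q$ and $\lambda_0 I + D$, hence the same spectral density. \qed

\end{document}
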